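# TIKHONOV REGULARIZATION CAN BE ARBITRARILY SLOWER THAN CONSTRAINED LEAST SQUARES FOR NONLINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We compare the worst-case errors of Tikhonov regularization and of constrained least squares in Hilbert space, using the same quadratic penalty and exact global minimization for both. For each $\kappa<1/2$ and each prescribed rate of decay we construct an injective quadratic integral equation with entire kernel for which the constrained method, suitably tuned, has error $O(\delta^\kappa)$, while Tikhonov regularization with the best parameter converges no faster than the prescribed rate. For the two standard choices of the constraint the loss is limited. Let the operator be completely continuous, with Lipschitz derivative and the usual coercivity and uniqueness properties, and let $\kappa<1/2$. Then order $\kappa$ for the constrained method gives Tikhonov regularization order $2\kappa/(3-2\kappa)$ if the constraint is the exact one, and order $\kappa/(2-2\kappa)$ if it comes from the discrepancy principle. Both exponents are best possible. If the operator is also $C^2$ with injective derivative at the solution, an order above $1/2$ obtained by prescribing the residual carries over without loss.

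Key words: *ill-posed, Tikhonov regularization, quasi-solutions, residual method, convergence rates*

## 1 Introduction

Let $F:\mathcal X\to\mathcal Y$ be a nonlinear map between Hilbert spaces, and suppose that the ill-posed equation

$$F(x)=\bar y \tag{1.1}$$

has exactly one solution $\bar x$. We are given data $y$ with $\|y-\bar y\|\le\delta$ and a quadratic penalty $\mathcal J$. Seidman and Vogel [16] analyzed two ways of approximating $\bar x$. One is *Tikhonov regularization*,

$$\|F(x)-y\|^2+\alpha\mathcal J(x)=\min\qquad(x\in\mathcal X), \tag{1.2}$$

and the other is the *constrained method*,

$$\|F(x)-y\|^2=\min\qquad(x\in\mathcal X,\ \ \mathcal J(x)\le\beta). \tag{1.3}$$

Under a single set of hypotheses they proved strong convergence of both: of (1.2) when $\alpha\to0$ and $\delta^2/\alpha\to0$, and of (1.3) when $\beta\to\bar\beta:=\mathcal J(\bar x)$. Their application was a first-kind integral equation with smooth kernel, posed from $H^1$ to $L^2$ with a penalty on the derivative. We ask how far this parallel between the methods extends from convergence to rates of convergence.

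One direction is immediate. A solution $x$ of (1.2) solves (1.3) with $\beta=\mathcal J(x)$, so the best $\beta$ is never worse than the best $\alpha$. For the other direction we let Tikhonov regularization choose both the parameter and the minimizer with knowledge of $\bar x$:

$$E_T(\delta):=\sup_{\|y-\bar y\|\le\delta}\ \inf\{\|x-\bar x\|:\ x\text{ solves (1.2) for some }\alpha>0\}.$$

For the constrained method we take the *supremum* of $\|x-\bar x\|$ over the same data and over all solutions $x$ of (1.3). This is denoted by

- $E_I(\delta)$ when $\beta=\bar\beta$ (Ivanov's quasi-solutions);
- $E_M(\delta,\rho)$ when $\beta$ is the least bound permitting a residual at most $\rho$ (Morozov's residual method).

The tolerance $\rho=\tau\delta$, with fixed $\tau>1$, is the discrepancy principle.

For linear $F$ the methods are essentially equivalent [9]. For nonlinear $F$, rates for (1.2) go back to [4], and under variational source conditions to [7]. Rates for the constrained method are proved in [6], [10], [14], and a variational source condition gives the same order for both methods. The closest earlier work is that of Lorenz and Worliczek [11] and of Kaltenbacher and Klassen [10]. Their examples show that a solution of (1.3) may solve (1.2) for no $\alpha$, but they do not compare orders of convergence. We know of no earlier result which separates the rates, or which gives a sharp conversion from one to the other.

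Our results, under the assumptions (2.1) below and for $0<\kappa<1/2$, are as follows.

| Hypothesis on the constrained method | What follows for $E_T$ |
|---|---|
| $E_I(\delta)=O(\delta^\kappa)$ | order $2\kappa/(3-2\kappa)$, and no higher order |
| $E_M(\delta,\tau\delta)=O(\delta^\kappa)$ | order $\kappa/(2-2\kappa)$, and no higher order |
| $E_M(\delta,\rho(\delta))=O(\delta^\kappa)$ for some $\rho(\delta)\ge2\delta$ | no rate at all |

For $\kappa=1/4$, for instance, the first two orders are $1/5$ and $1/6$. The upper bounds are Theorem 1, and the lower bounds are Theorems 3 and 4. The hypothesis in the first row is the variational source condition restricted to $\{\mathcal J\le\bar\beta\}$, which appears as a slight weakening in [10, (28)]. That row gives the exact cost of the weakening for Tikhonov regularization.

All our counterexamples are injective operators from $H^1$ to $L^2$ of the kind considered in [16]:

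$$[F(x)](\nu)=\int_0^\pi\big[f_0(\nu,p)+f_1(\nu,p)\,x(p)+f_2(\nu,p)\,x(p)^2\big]\,dp\qquad(0\le\nu\le\pi), \tag{1.4}$$

with $f_0,f_1,f_2$ entire. They are built for the purpose, and we make no claim about any particular physical model.

The number $1/2$ in the last row is a threshold. For $C^2$ operators with $F'(\bar x)$ injective, which include our examples, Theorem 2 shows that the same hypothesis with $\kappa>1/2$ gives $E_T(\delta)=O(\delta^\kappa)$. We do not settle the last row at $\kappa=1/2$.

## 2 Rates Which Carry Over

Throughout, $C$ denotes constants independent of the noise level and the data. We assume:

(2.1)

- (i) $\mathcal X,\mathcal Y$ are real Hilbert spaces and $\dim\mathcal X=\infty$; $\mathcal J(x)=\|\Pi x\|^2$, where $\Pi=\mathbf I-\mathbf P_0$ and $\mathbf P_0$ is an orthogonal projection of finite rank, possibly zero;
- (ii) $F:\mathcal X\to\mathcal Y$ takes weakly convergent sequences to strongly convergent ones, and has a Fréchet derivative with Lipschitz constant $L$;
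- (iii) any set on which both $F$ and $\mathcal J$ are bounded is bounded;
- (iv) $\bar x$ is the only solution of (1.1), and $\bar\beta>0$.

All the minima considered are then attained. The convergence argument of [16] takes the form

$$F(x_k)\to\bar y,\quad\limsup\mathcal J(x_k)\le\bar\beta\quad\Longrightarrow\quad x_k\to\bar x. \tag{2.2}$$

Indeed, $\{x_k\}$ is bounded and its only weak cluster point is $\bar x$. Then $\mathbf P_0x_k$ converges strongly because the rank is finite, and $\Pi x_k$ does so by the bound on its norm.

We call $D(x):=\bar\beta-\mathcal J(x)$ the *gain* of $x$. Comparison with $\bar x$ shows that each solution of (1.2) satisfies

$$\|F(x)-y\|^2\le\delta^2+\alpha D(x). \tag{2.3}$$

For $\rho\ge\delta$ let $\mathcal M(y,\rho)$ be the set of minimizers of $\mathcal J$ on $\{x:\|F(x)-y\|\le\rho\}$. Its elements have $\mathcal J\le\bar\beta$, so they tend to $\bar x$ as $\rho\to0$. For small $\rho$ they therefore have $\mathcal J>0$. Their residual is then exactly $\rho$, since otherwise $\Pi x$ could be shrunk. It follows that $\mathcal M(y,\rho)$ is the solution set used in defining $E_M(\delta,\rho)$.

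The parameter choice in part (ii) of the next theorem is a form of the sequential discrepancy principle [1]. As in [15] and [3], where other hypotheses are used, the task is to bound a jump of the residual.

**Theorem 1:** *Assume (2.1), and let $0<\kappa\le1/2$.*

*(i) If $E_I(\delta)=O(\delta^\kappa)$, then $E_T(\delta)=O(\delta^{2\kappa/(3-2\kappa)})$. Every solution of (1.2) with $\alpha=\delta^{(4-4\kappa)/(3-2\kappa)}$ has this accuracy.*

*(ii) If $E_M(\delta,\tau\delta)=O(\delta^\kappa)$ for some $\tau>1$, then $E_T(\delta)=O(\delta^{\kappa/(2-2\kappa)})$.*

PROOF: (i) Any $x$ with $\mathcal J(x)\le\bar\beta$ solves (1.3) for $\beta=\bar\beta$ and $y=F(x)$. Hence, for small $r>0$,

$$\mathcal J(x)\le\bar\beta,\quad\|F(x)-\bar y\|\le r\quad\Longrightarrow\quad\|x-\bar x\|\le Cr^\kappa. \tag{2.4}$$

For such an $x$, take an orthonormal sequence $\{w_l\}$ orthogonal to $x$, $\bar x$ and the range of $\mathbf P_0$. The points $x+D(x)^{1/2}w_l$ have penalty $\bar\beta$ and lie at distance at least $D(x)^{1/2}$ from $\bar x$. Their images tend to $F(x)$. Applying (2.4) to them with $2r$ for $r$, we get

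$$\|F(x)-\bar y\|\le r\quad\Longrightarrow\quad D(x)\le Cr^{2\kappa}. \tag{2.5}$$

This holds trivially when $\mathcal J(x)>\bar\beta$.

Put $R:=\delta^{2/(3-2\kappa)}\ge\delta$, so that $\alpha=R^{2-2\kappa}$ and $\delta^2/\alpha=R$. Let $x$ solve (1.2) and set $r:=\|F(x)-\bar y\|$. By (2.3), $r$ is small and $\mathcal J(x)\le\bar\beta+R$. By (2.3) and (2.5), $r\le2R+CR^{1-\kappa}r^\kappa$, whence $r\le CR$.

Shrinking $\Pi x$ if necessary, we find $x'$ with $\mathcal J(x')\le\bar\beta$ and $\|x-x'\|\le CR$. Since $F$ is Lipschitz on bounded sets, $\|F(x')-\bar y\|\le CR$. Now (2.4) gives $\|x-\bar x\|\le CR^\kappa$.

(ii) Set $\rho:=\tau\delta$, and let $x_l$ solve (1.2) with parameter $2^{-l}$ for $l=0,1,\dots$. By (2.3) there is a first $l$ with $\|F(x_l)-y\|\le\rho$. For small $\delta$ we have $l\ge1$. Otherwise (2.2) would show, in the limit, that $\bar x$ solves (1.2) for $\alpha=1$ and $y=\bar y$, although the gradient of that functional at $\bar x$ is $2\Pi\bar x\ne0$.

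Write $\alpha:=2^{-l}$, $x:=x_{l-1}$ and $R:=\|F(x)-y\|>\rho$. Then $x\in\mathcal M(y,R)$, and the hypothesis at noise level $R/\tau$ gives

$$\|x-\bar x\|\le CR^\kappa.$$

(When $R$ is not small this holds because $x$ stays in a bounded set.) It remains to prove $R\le C\delta^{1/(2-2\kappa)}$. Since $2-2\kappa\ge1$, we may suppose $R\ge64\rho$.

Take $z\in\mathcal M(y,\rho)$, so that $\|x-z\|\le CR^\kappa$ and $\mathcal J(z)\le\mathcal J(x_l)$. Minimality of $x$ gives $R^2+2\alpha\mathcal J(x)\le\rho^2+2\alpha\mathcal J(z)$, so $\alpha[\mathcal J(z)-\mathcal J(x)]\ge R^2/4$. For $z_s:=z+s(x-z)$ with $0\le s\le1$, minimality of $x_l$ and convexity of $\mathcal J$ give

$$\alpha\mathcal J(z)\le\alpha\mathcal J(x_l)\le\|F(z_s)-y\|^2+\alpha\mathcal J(z)-sR^2/4.$$

Also $F(z_s)$ differs from $(1-s)F(z)+sF(x)$ by at most $Ls\|x-z\|^2/2$. Thus

$$\tfrac12\sqrt s\,R\le\|F(z_s)-y\|\le\rho+sR+CsR^{2\kappa}.$$

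With $s=64\rho^2/R^2$ this yields $4\rho\le2\rho+C\rho^2R^{2\kappa-2}$, that is, $R^{2-2\kappa}\le C\rho$. □

At $\kappa=1/2$ nothing is lost in either part. Above $1/2$ we can allow a general tolerance. We first deduce a source condition, as in the linear converse results of [13]. We then use a second-order argument of the kind found in [2] and [8].

**Theorem 2:** *Assume (2.1), with $F$ of class $C^2$ near $\bar x$ and $A:=F'(\bar x)$ injective. Let $\tau>1$ and $\tau\delta\le\rho(\delta)\to0$. Suppose $E_M(\delta,\rho(\delta))=O(\delta^\kappa)$ for some $\kappa>1/2$. Then, for small $\delta$ and $\|y-\bar y\|\le\delta$, each $z\in\mathcal M(y,\rho(\delta))$ is the unique solution of (1.2) for some $\alpha>0$. In particular $E_T(\delta)=O(\delta^\kappa)$.*

PROOF: We may take $\kappa<1$. Write $\rho=\rho(\delta)$ and $h:=z-\bar x$, and let $\eta:=(y-F(z))/\rho$, a unit vector. Note that $\|h\|^2\le C\delta^{2\kappa-1}\rho$. Both $Ah$ and $F'(z)h$ lie within $L\|h\|^2/2$ of $F(z)-\bar y$, so for small $\delta$

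$$\|Ah\|\le\rho+\|y-\bar y\|+\tfrac L2\|h\|^2,\qquad-\langle\eta,F'(z)h\rangle\ge\rho-\|y-\bar y\|-\tfrac L2\|h\|^2>0.$$

The constraint thus has nonzero gradient at $z$, and the multiplier rule gives $\Pi z=WF'(z)^*\eta$ with $W\ge0$. Consequently

$$W\big(\rho-\|y-\bar y\|-\tfrac L2\|h\|^2\big)\le-\langle\Pi z,h\rangle\le-\langle\Pi\bar x,h\rangle, \tag{2.6}$$

$$\|\Pi\bar x-WA^*\eta\|\le(1+LW)\|h\|. \tag{2.7}$$

Apply this first to $y=\bar y$ along a sequence $\delta_{k+1}=\delta_k^\gamma$, where $\delta_1$ is small and $1<\gamma<\kappa/(1-\kappa)$. By (2.7),

$$|\langle\Pi\bar x,h_{k+1}\rangle|\le W_k\|Ah_{k+1}\|+(1+LW_k)\|h_k\|\,\|h_{k+1}\|.$$

With $c:=\kappa-\gamma(1-\kappa)>0$, both $\|h_k\|\|h_{k+1}\|$ and $\|h_{k+1}\|^2$ are at most $C\delta_k^c\rho_{k+1}$. Hence (2.6) gives

$$1+W_{k+1}\le(1+C\delta_k^c)(1+W_k).$$

So $\{W_k\}$ is bounded. By (2.7), a weak cluster point $w$ of $\{W_k\eta_k\}$ satisfies $\Pi\bar x=A^*w$.

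Return now to general $y$. The right side of (2.6) is at most $\|w\|\|Ah\|$, and $\rho\ge\tau\delta$, so $W$ is bounded above. It is bounded away from zero since $\Pi z\to\Pi\bar x\ne0$. Put $\alpha:=\rho/W$ and let $x$ solve (1.2). As $\delta\to0$ we have $\alpha\to0$ and $\delta^2/\alpha\to0$, so $x\to\bar x$ by (2.2) and (2.3).

Set $u:=x-z$, $g:=F(x)-F(z)$ and $b:=g-F'(z)u$. Since $\alpha\Pi z=\rho F'(z)^*\eta$, the value of (1.2) at $x$ minus its value at $z$ is

$$\|g\|^2+\alpha\big(\|\Pi u\|^2-2W\langle\eta,b\rangle\big)\le0. \tag{2.8}$$

Suppose $u\ne0$ along some sequence $\delta\to0$, and let $v:=u/\|u\|$. From (2.8) and $\|b\|\le L\|u\|^2/2$ we get $\|g\|/\|u\|\to0$, so $Av\to0$. Injectivity gives $v\rightharpoonup0$, and then $\|\Pi v\|\to1$.

Next, $b/\|u\|^2=\frac12F''(\bar x)[v,v]+o(1)$. On the unit ball this quadratic term is the uniform limit, as $s\to0$, of $s^{-2}[F(\bar x+sv)-\bar y-sAv]$. For fixed $s$ the last expression tends to $0$ along our sequence, by (2.1)(ii). Therefore $b/\|u\|^2\to0$, which contradicts (2.8). Thus $x=z$ for small $\delta$. □

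## 3 A Class of Integral Equations

The examples rest on a fact familiar from discrete optimization: in a knapsack problem, Lagrange multipliers find only those optimal selections which lie on a convex envelope [5]. We will make a knapsack problem out of an operator (1.4), with residual as weight and gain as value. Binary choices are imposed in the usual way, by quadratic equations. The difficulties are that (1.4) involves only the pointwise square of $x$, and that a smooth kernel enforces the equations very weakly.

Take $\mathcal Y=L^2(0,\pi)$, with the orthonormal system $\psi_l=\sqrt{2/\pi}\cos l\nu$ $(l\ge1)$. Take $\mathcal X=H^1(0,\pi)$ with

$$\mathcal J(x)=\frac2\pi\int_0^\pi x'(p)^2\,dp,\qquad\|x\|^2=x_0^2+\mathcal J(x),$$

where $x_0=\mathbf P_0x$ is the mean of $x$. The functions $\varphi_0=1$ and $\varphi_k=k^{-1}\cos kp$ $(k\ge1)$ form an orthonormal basis. In this section $x_k$ denotes the $k$th coefficient of $x$.

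DEFINITION: A *list* consists of *items* $i=1,2,\dots$ together with *rules*. Item $i$ has two states $a_i>0\ge b_i$ and a *weight* $R_i>0$. Its *size* is $t_i:=a_i-b_i$ and its *gain* is $d_i:=a_i^2-b_i^2$. We require, for some $\gamma>1$,

$$R_i\le t_i^2,\qquad t_i\le C\exp(-\gamma^i). \tag{3.1}$$

An ordered pair $(i,j)$ with $i\ne j$ may carry one rule, either "$i$ *excludes* $j$" or "$i$ *requires* $j$". A set $S$ of items *breaks* the first if $i,j\in S$, and breaks the second if $i\in S$, $j\notin S$. It is *admissible* if it breaks no rule.

Put $c_{ij}:=a_j$ for a rule of the first kind, $c_{ij}:=b_j$ for one of the second kind, and $c_{ii}:=b_i$. Let $\mathcal I$ be the set of pairs for which $c_{ij}$ is defined.

We place the items at frequencies chosen by the greedy construction of [12]. Let $M_i$ be the least positive integer not of the form $M_j+M_k-M_l$ with $j,k,l<i$. This sequence increases, $M_i\le i^3$, and the sums $M_i+M_j$ $(i\le j)$ are distinct. Set $N_i:=3M_i+1\le4i^3$. The sums $N_i+N_j$ are again distinct, and none equals a difference $N_k-N_l$, as one sees modulo 3.

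Write $\xi_i:=x_{N_i}$, let $\mathcal V$ be the closed span of the $\varphi_{N_i}$, and define

$$B_{ij}(x):=m_{ij}N_iN_j\,\frac2\pi\int_0^\pi x(p)^2\cos\big((N_i+N_j)p\big)\,dp,$$

with $m_{ii}=2$ and $m_{ij}=1$ otherwise. The choice of frequencies gives $B_{ij}(x)=\xi_i\xi_j$ for $x\in\mathcal V$. Hence the functional

$$Q_{ij}(x):=B_{ij}(x)-c_{ij}\xi_i-a_i\xi_j+a_ic_{ij}$$

equals $(\xi_i-a_i)(\xi_j-c_{ij})$ on $\mathcal V$. The operator associated with the list is

$$F(x):=\sum_i\frac{R_i}{t_i}(\xi_i-a_i)\psi_{3i}+\sum_{k\ge0,\ k\notin\{N_i\}}e^{-k^2}x_k\psi_{3k+1}+\sum_{(i,j)\in\mathcal I}e^{-(i+j)^4}Q_{ij}(x)\,\psi_{3(i+j)^2+3i+2}. \tag{3.2}$$

No $\psi_l$ occurs twice. For a set $S$ of items let $x_S\in\mathcal V$ have $\xi_i=b_i$ for $i\in S$ and $\xi_i=a_i$ otherwise. We take $\bar x:=x_\emptyset$ and $\bar y:=F(\bar x)=0$.

Writing each coefficient as an integral puts (3.2) in the form (1.4). On bounded sets of complex $(\nu,p)$ the terms of the three series contribute at most $C\exp(-\gamma^i+Ci^3)$, $C\exp(-k^2+Ck)$ and $C\exp(-(i+j)^4+C(i+j)^3)$ to the kernels, which are therefore entire. So $F$ is a continuous quadratic polynomial on $C[0,\pi]$, a space in which $\mathcal X$ is compactly embedded.

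The first two sums in (3.2) are affine and determine every $x_k$; in particular $|x_0|\le\|F(x)\|$. Finally, all the $Q_{ij}$ vanish at $x_S$ when $S$ is admissible. These observations establish:

**Lemma 1:** *For any list, $F$ has the form (1.4) with entire kernels and satisfies (2.1). Both $F$ and every $F'(x)$ are injective. For admissible $S,S'$,*

$$\|F(x_S)-F(x_{S'})\|^2=\sum_{i\in S\triangle S'}R_i^2,\qquad D(x_S)=\sum_{i\in S}d_i.\qquad\square$$

We must next show that a general $x$ does little better than the points $x_S$. Round each $\xi_i$ to the nearer state by setting

$$S(x):=\{i:|\xi_i-b_i|<|\xi_i-a_i|\}.$$

The state not selected is at distance at least $t_i/2$ from $\xi_i$. So, for any set $S$,

$$i\in S(x)\ \Rightarrow\ \|x-\bar x\|>t_i/2;\qquad i\in S(x)\triangle S\ \Rightarrow\ \|F(x)-F(x_S)\|\ge R_i/2. \tag{3.3}$$

In particular, each item of $S(x)$ has weight at most $2\|F(x)\|$.

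**Lemma 2:** *Fix a list and $0<\omega<1$. There is $r_0>0$ with the following property. Suppose $0<r\le r_0$, $\|F(x)\|\le r$ and $\mathcal J(x)\le\bar\beta+1$, and put $w:=x-x_{S(x)}$. Then*

$$D(x)+\tfrac12\|w\|^2\le\sum_{i\in S(x)}d_i+r^\omega. \tag{3.4}$$

*If $S(x)$ breaks the rule on a pair $(i,j)$, then*

$$\min(t_i,t_j)^2\le r^\omega+\tfrac14\|w\|^2. \tag{3.5}$$

PROOF: Let $m$ be the least integer with $\gamma^m\ge(\log r)^2$, and set $N:=mN_m\le4m^4$. For small $r$ we have $m\ge128$ and, by (3.1), $\sum_{i>m}t_i^2\le r$. We write $\Lambda$ for quantities of size $\exp(O(m^8))$. Since $m=O(\log\log(1/r))$, any such quantity satisfies $\Lambda r\le r^\omega$ for small $r$. Note that $\|x\|\le C$.

Split $x=v+u$ with $v\in\mathcal V$ and $u\perp\mathcal V$, so that $\|u\|\le\|w\|$. Write $v=v_1+v_2$ and $u=u_1+u_2$, where $v_1$ contains the frequencies of $v$ up to $N$ and $u_1$ those of $u$ up to $2N$. The second sum in (3.2) gives $\|u_1\|\le e^{4N^2}r$. In the norm $|f|^2:=\frac2\pi\int f^2$ we have

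$$|u_2|\le\|w\|/N,\qquad|v_2|\le(\|w\|+\sqrt r)/N.$$

The second bound holds because $v_2$ involves only items $i>m$, whose states have modulus at most $t_i$. Now

$$x^2-v^2=u_1(2v+u_1+2u_2)+2v_1u_2+u_2(2v_2+u_2).$$

Let $i,j\le m$. The middle term contains only frequencies above $N\ge N_i+N_j$, so it does not affect $B_{ij}$. Applying the Cauchy–Schwarz inequality to the other two terms gives

$$|B_{ij}(x)-\xi_i\xi_j|\le2N_m^2\Big(Ce^{4N^2}r+\frac{4\|w\|^2+r}{N^2}\Big).$$

For $(i,j)\in\mathcal I$ we also have $|Q_{ij}(x)|\le e^{16m^4}r$. Therefore

$$|(\xi_i-a_i)(\xi_j-c_{ij})|\le\varepsilon:=\Lambda r+8\|w\|^2/m^2\qquad\big((i,j)\in\mathcal I;\ i,j\le m\big). \tag{3.6}$$

For a broken rule the left side of (3.6) is at least $t_it_j/4$, which gives (3.5) when $i,j\le m$. If either index exceeds $m$, then $\min(t_i,t_j)^2\le r$.

To prove (3.4), let $z_i$ be the state selected for item $i$ and put $w_i:=\xi_i-z_i$. For $i\le m$, (3.6) with $j=i$ gives $|w_i|t_i/2\le\varepsilon$, so $|z_iw_i|\le2\varepsilon$. Also $\sum_{i>m}|z_iw_i|\le\sqrt r\,\|w\|$. Thus

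$$\mathcal J(x)-\mathcal J(x_{S(x)})=\|w\|^2-x_0^2+2\sum_iz_iw_i\ \ge\ \|w\|^2-r^2-4m\varepsilon-2\sqrt r\,\|w\|.$$

Each of $4m\varepsilon$ and $2\sqrt r\,\|w\|$ is at most $\Lambda r+\|w\|^2/4$, and (3.4) follows. □

## 4 The Examples

Fix $0<\kappa<1/2$. By a *scale with exponent* $\lambda>1$ we mean a sequence $\varepsilon_{n+1}=\varepsilon_n^\lambda$ in $(0,1)$, with $\varepsilon_1$ so small that $\varepsilon_{n+1}^{2\kappa}\le\varepsilon_n^{2\kappa}/8$. For $c\ge2\kappa$, any sum of distinct terms $\varepsilon_n^c$ is at most twice its largest term. Each list below is obtained by interleaving two or three families of items whose sizes are comparable to powers of a scale. Condition (3.1) is then immediate from the stated weights.

We will use two observations repeatedly. First, in the setting of Lemma 2, let $S_0\subset S(x)$ consist of items from one family with $b_i=0$, so that $d_i=t_i^2$. Suppose that for each $i\in S_0$ the set $S(x)$ breaks a rule $(i,j)$ with $t_i\le t_j$. By (3.5) these items have total gain at most $2r^\omega+\frac12\|w\|^2$. So (3.4) gives

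$$D(x)\le\sum_{i\in S(x)\setminus S_0}d_i+3r^\omega. \tag{4.1}$$

Second, let $y=F(x_*)$ and $q>0$, and let $x$ minimize $\|F(\cdot)-y\|^q+\alpha\mathcal J$ for some $\alpha>0$. Write $\rho:=\|F(x)-y\|$ and $\Delta:=\mathcal J(x_*)-\mathcal J(x)$, and let $\rho',\Delta'$ be the same quantities for any other point $x'$. Comparison with $x_*$ gives $\rho^q\le\alpha\Delta$, and comparison with $x'$ gives $\alpha\Delta'\le\alpha\Delta+\rho'^q$. If $\rho>0$, then

$$\Delta'\le\big(1+(\rho'/\rho)^q\big)\Delta. \tag{4.2}$$

Since $\alpha$ does not appear in (4.2), we can treat all parameters at once.

**Theorem 3:** *Let $0<\kappa<1/2$, and let $\Phi:(0,1]\to(0,\infty)$ be nondecreasing with $\Phi(0+)=0$. There is an equation (1.1), with $F$ as in Lemma 1, for which the following hold for all small $\delta$.*

*(i) For a suitable tolerance with $2\delta\le\rho(\delta)\to0$ one has $E_M(\delta,\rho(\delta))\le C\delta^\kappa$. The same error bound holds for all solutions of (1.3) with a suitable a priori choice $\beta(\delta)\uparrow\bar\beta$.*

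*(ii) $E_T(\delta)\ge\Phi(\delta)$. This remains true if the residual in (1.2) is raised to any fixed power $q>0$ in place of 2.*

*(iii) For every $y$ with $\|y-\bar y\|\le\delta$, including $y=\bar y$, and every $\alpha\ge\delta$, each solution of (1.2) has $\|x-\bar x\|\ge\Phi(\delta)$.*

PROOF: Choose $\lambda>1$ with $2\kappa\lambda^2<1$. Then choose $\mu',\mu,\omega$ with

$$2\kappa<\mu'/\lambda<\mu<\mu',\qquad\mu'\lambda<\omega<1.$$

Take a scale $\{\varepsilon_j\}$ with exponent $\lambda$. Choose $j_1<j_2<\cdots$ so that the numbers $\delta_n:=\varepsilon_{j_n}$ satisfy $\Phi(\delta_n)\le\varepsilon_{n+1}^{\mu/2}$. Let $n(j)$ be the least $n$ with $j\le j_n$, and note that $n(j)\le j$ and $\delta_{n(j)}\le\varepsilon_j$. The list is:

| item | $a$ | $b$ | gain | weight | rules |
|---|---|---|---|---|---|
| $U_j$ | $\varepsilon_j^{\mu/2}$ | $0$ | $\varepsilon_j^{\mu}$ | $\varepsilon_j$ | requires $V_{n(j)}$ |
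| $G_j$ | $\varepsilon_j^{\mu'/2}$ | $0$ | $\varepsilon_j^{\mu'}$ | $\varepsilon_j/8$ | excludes every $V_n$ |
| $V_n$ | $\varepsilon_n^{\mu/2}$ | $-a$ | $0$ | $\delta_n$ | none |

The item $V_n$ causes a large error and barely changes the data. A constraint can be set so as to select $G_j$, which keeps the large $V_n$ out. A penalty prefers $U_j$, which brings one of them in.

(i) Let $j$ be the largest index with $\varepsilon_j\ge8\delta$, and set

$$\rho(\delta):=\varepsilon_j/4,\qquad\beta(\delta):=\bar\beta-\varepsilon_j^{\mu'}.$$

The point $x_{\{G_j\}}$ has residual at most $\rho(\delta)$ and penalty $\beta(\delta)$. So a solution $x$ under either choice satisfies

$$D(x)\ge\varepsilon_j^{\mu'},\qquad\|F(x)\|\le r:=3\varepsilon_j/8.$$

The items of $S(x)$ have weight less than $\varepsilon_j$. Thus $U_i\in S(x)$ only if $i>j$, and $G_i\in S(x)$ only if $i\ge j$. As $\mu\lambda>\mu'$, (3.4) gives $\|x-x_{S(x)}\|^2\le C\varepsilon_j^{\mu'}$.

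Suppose $S(x)$ contained some $V_n$ of size at least $\varepsilon_j^{\mu'/2}$. We could then put all the $G_i\in S(x)$ into $S_0$, and (4.1) would give

$$D(x)\le2\varepsilon_j^{\mu\lambda}+3r^\omega=o(\varepsilon_j^{\mu'}),$$

a contradiction. So all items of $S(x)$ have size at most $\varepsilon_j^{\mu'/2}$, and $\|x-\bar x\|\le C\varepsilon_j^{\mu'/2}$. Since $\varepsilon_j^\lambda<8\delta$ and $\mu'/\lambda>2\kappa$, this is at most $C\delta^\kappa$.

For (ii) and (iii), let $\delta_n\le\delta\le\delta_{n-1}$ with $n$ large. Then $\Phi(\delta)\le\varepsilon_n^{\mu/2}$, so it suffices to rule out minimizers with

$$\|x-\bar x\|\le\varepsilon_n^{\mu/2}. \tag{4.3}$$

We first bound the gain of any $x$ satisfying (4.3). Let $r\ge\max(\|F(x)\|,\delta_n)$ be small, and let $j$ now be the least index with $\varepsilon_j\le16r$. Then $j\le j_n$ and $r<\varepsilon_j^{1/\lambda}$, and $G_i\in S(x)$ only if $i\ge j$.

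By (3.3), $S(x)$ contains none of $V_1,\dots,V_n$. Hence the rule of each $U_i\in S(x)$ with $i\le j_n$ is broken, and $U_i$ is smaller than the item it requires. So (4.1) gives

$$D(x)\le2\varepsilon_j^{\mu'}+2\varepsilon_{j_n+1}^{\mu}+3r^\omega\le7\varepsilon_j^{\mu'}. \tag{4.4}$$

In both applications below, (4.3) forces $r\to0$, and hence $j\to\infty$, as $n\to\infty$.

(ii) Take $x_*:=x_{\{V_n\}}$ and $y:=F(x_*)$, so that $\|y-\bar y\|=\delta_n\le\delta$. Suppose that a minimizer $x$, for some $\alpha>0$, satisfies (4.3). As $V_n\notin S(x)$, (3.3) gives $\rho:=\|F(x)-y\|\ge\delta_n/2$. We may therefore use $r:=3\rho$.

The set $S':=\{U_j,V_{n(j)},V_n\}$ is admissible. For $x':=x_{S'}$, Lemma 1 gives $\rho'\le\sqrt2\,\varepsilon_j\le68\rho$ and $\Delta'=\varepsilon_j^\mu$. Since $\Delta=D(x)$, (4.2) and (4.4) imply

$$\varepsilon_j^\mu\le7(1+68^q)\,\varepsilon_j^{\mu'}.$$

This is false for large $n$, because $\mu<\mu'$.

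(iii) Suppose a solution $x$ of (1.2) satisfies (4.3), and use $r:=\|F(x)-y\|+\delta$. By (2.3) and (4.4), $r^2\le4\delta^2+14\alpha\varepsilon_j^{\mu'}$. The point $x_{\{U_j,V_{n(j)}\}}$ has residual at most $24r$ and gain $\varepsilon_j^\mu$. Comparing $x$ with it, and using $\alpha\ge\delta$, we obtain

$$\varepsilon_j^\mu\le D(x)+(24r)^2/\alpha\le C(\varepsilon_j^{\mu'}+\delta).$$

But $\delta\le r<\varepsilon_j^{1/\lambda}\le\varepsilon_j^{\mu'}$, so this too is false for large $n$. □

The tolerance in (i) just rounds $2\delta$ up to the next term of a fixed sequence, which is adapted to the example. By Theorem 1(ii), no fixed multiple of $\delta$ could take its place when $\Phi$ decays more slowly than every power. It remains to show that the exponents in Theorem 1 are exact.

**Theorem 4:** *Let $0<\kappa<1/2$. In each of the following cases there is an equation (1.1), with $F$ as in Lemma 1, which has the stated properties and for which $\limsup_{\delta\to0}\delta^{-\theta}E_T(\delta)=\infty$.*

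*(i) Any $\theta>2\kappa/(3-2\kappa)$ is given. Then $E_I(\delta)=O(\delta^\kappa)$, and $E_M(\delta,\tau\delta)=O(\delta^\kappa)$ for every $\tau>1$.*

*(ii) Any $\theta>\kappa/(2-2\kappa)$ is given. Then $E_M(\delta,\tau\delta)=O(\delta^\kappa)$ for every $\tau>1$.*

PROOF: Both lists use a scale $\{\varepsilon_n\}$ with exponent $\lambda$, and a number $s>1$ with $\kappa/s<\theta$. Both contain:

- items $U_n$ with $a=\varepsilon_n^\kappa$, $b=0$ and weight $\varepsilon_n$, which occur in no rule;
- items $V_n$ with $a=\varepsilon_n^\kappa$, $-2a\le b\le-a$ and weight $\delta_n:=\varepsilon_n^s$, which neither exclude nor require anything.

Take $x_*:=x_{\{V_n\}}$ and $y:=F(x_*)$, so that $\|y-\bar y\|=\delta_n$. We will show that, for large $n$, no solution $x$ of (1.2) has $\|x-\bar x\|\le\varepsilon_n^\kappa/2$, whatever $\alpha$ may be. This gives $E_T(\delta_n)\ge\delta_n^{\kappa/s}/2$, as required.

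Suppose there is such an $x$. By (3.3), $S(x)$ contains no $U_i$ or $V_i$ with $i\le n$. The residual $\rho$ then satisfies $\rho\ge\delta_n/2$ and $\|F(x)\|\le3\rho$, and $\rho\to0$ as $n\to\infty$. Choose $i$ with $\varepsilon_{i+1}<\rho\le\varepsilon_i$. Apply (4.2), with $q=2$, to the points $x_{\{V_n,U_i\}}$ and $x_{\{V_n,U_{i+1}\}}$. This gives

$$2\Delta\ge\max\big(\rho^2\varepsilon_i^{2\kappa-2},\ \varepsilon_i^{2\kappa\lambda}\big)\ge\rho^\sigma,\qquad\sigma:=\frac{2\kappa\lambda}{\kappa\lambda+1-\kappa}. \tag{4.5}$$

The last step takes the weighted geometric mean in which $\varepsilon_i$ cancels. We now complete each list, contradict (4.5), and estimate the error of the constrained method.

(i) Choose $1<s<(3-2\kappa)/2$ with $\kappa/s<\theta$, and let $\lambda:=1/(2\kappa)$. Then $\varepsilon_{n+1}^{2\kappa}=\varepsilon_n$ and $\sigma=2/(3-2\kappa)>2\kappa$. Choose $s\sigma<\mu<\omega<1$. Give $V_n$ the state $b=-(\varepsilon_n^{2\kappa}+\varepsilon_n^\mu)^{1/2}$, so that its gain is $-\varepsilon_n^\mu$. There are no further items and no rules.

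For the supposed minimizer, (3.4) and $\varepsilon_n\le(2\rho)^{1/s}$ give

$$\Delta=D(x)+\varepsilon_n^\mu\le2\varepsilon_n+(3\rho)^\omega+\varepsilon_n^\mu\le C\rho^{\mu/s}.$$

As $\mu/s>\sigma$, this contradicts (4.5).

For the constrained method, let $x$ be any point with $\mathcal J(x)\le\bar\beta$ and $\|F(x)\|\le r$, where $r$ is small. Let $k$ be the least index with $\varepsilon_k\le2r$. Then $U_i\in S(x)$ only if $i\ge k$, and (3.4) gives

$$\tfrac12\|x-x_{S(x)}\|^2+\sum_{V_i\in S(x)}\varepsilon_i^\mu\le2\varepsilon_k^{2\kappa}+r^\omega.$$

The right side is at most $Cr^{2\kappa}$. It is also at most $2\varepsilon_{k-1}+\varepsilon_{k-1}^\omega<\varepsilon_{k-1}^\mu$, so $V_i\in S(x)$ only if $i\ge k$. Hence $\|x-\bar x\|\le Cr^\kappa$. Taking $r=2\delta$ and $r=(\tau+1)\delta$ gives the two stated rates.

(ii) Choose $1<s<2-2\kappa$ with $\kappa/s<\theta$, and let $\lambda:=s/(2\kappa)$. Then $\varepsilon_{n+1}^{2\kappa}=\delta_n$, and $\sigma=2s/(s+2-2\kappa)$ lies in $(2\kappa,1)$. Choose $\mu,\lambda',\omega$ with $\sigma<\mu<\mu\lambda'<\omega<1$, and a second scale $\{\zeta_j\}$ with exponent $\lambda'$. Give $V_n$ the state $b=-a$, so that its gain is $0$. Add items $G_j$ with $a=\zeta_j^{\mu/2}$, $b=0$ and weight $\zeta_j$, each of which excludes every $V_n$.

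For the supposed minimizer, (3.4) gives

$$\Delta=D(x)\le2\delta_n+2(6\rho)^\mu+(3\rho)^\omega\le C\rho^\mu.$$

As $\mu>\sigma$, this contradicts (4.5).

For the constrained method, let $\|y-\bar y\|\le\delta$ and $x\in\mathcal M(y,\tau\delta)$. Put $r:=(\tau+1)\delta$, and again let $k$ be the least index with $\varepsilon_k\le2r$. The weights show that $S(x)$ can contain $U_i$ only for $i\ge k$, and $G_j$ only for $\zeta_j\le2r$. Since $\delta_i\ge\varepsilon_{i+1}$, it can contain $V_i$ only for $i\ge k-1$. By (3.4), $\|x-x_{S(x)}\|\le Cr^\kappa$. So $\|x-\bar x\|\le C\delta^\kappa$, provided $V_{k-1}\notin S(x)$.

Suppose $V_{k-1}\in S(x)$. Its size exceeds $(2r)^\kappa$, and hence that of each $G_j\in S(x)$. By (4.1),

$$D(x)\le\sum_{i\ge k}\varepsilon_i^{2\kappa}+3r^\omega.$$

Its weight $\delta_{k-1}=\varepsilon_k^{2\kappa}$ is at most $2r$, so $\varepsilon_k=o(\delta)$. Let $j$ be the least index with $\zeta_j\le(\tau-1)\delta/2$, and consider the admissible set $S':=\{G_j\}\cup\{U_i:i\ge k\}$. For small $\delta$ the point $x_{S'}$ has residual at most $\delta+\zeta_j+2\varepsilon_k\le\tau\delta$. Its gain is $\sum_{i\ge k}\varepsilon_i^{2\kappa}+\zeta_j^\mu$, and

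$$\zeta_j^\mu\ge\big((\tau-1)\delta/2\big)^{\mu\lambda'}>3r^\omega.$$

Thus $x_{S'}$ is feasible and has a smaller penalty than $x$, which is impossible. □
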